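# (1+ε)-APPROXIMATE FLOW SPARSIFIERS FOR UNDIRECTED NETWORKS, OF SIZE QUASI-POLYNOMIAL IN THE TERMINAL CAPACITY

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We show that an undirected network with integer capacities can be contracted to $2^{O(\epsilon^{-2}\log^4 C)}$ edges so that the optimum of *every* concurrent flow problem between its terminals changes by a factor of at most $1+\epsilon$. Here $0<\epsilon\le 1$, and $C\ge 2$ is the total capacity at the terminals. The bound is independent of the size of the network. The contraction is found by a randomized polynomial time algorithm that does not look at the demands.

Tardos [14], following Shahrokhi and Matula [13], certifies that one flow is nearly optimal by a length function that is positive on every edge. In these terms, our theorem says that a single small set of edges supports a nearly optimal length function for every choice of demands.

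A small network that preserves all concurrent flow values within a factor $\gamma$ is called a *flow sparsifier* of quality $\gamma$. For $\tau$ terminals and no other nodes, Leighton and Moitra [7] achieve quality $O(\log\tau/\log\log\tau)$ and rule out constant quality. The closest earlier result is due to Chuzhoy [4], who obtains quality $68+\epsilon$ and size $C^{O(\log\log C)}$ in $n^{O(\log C)}2^C$ time for an $n$-node network. Our size bound is larger than hers, but the quality is $1+\epsilon$ and the time is polynomial.

Andoni, Gupta and Krauthgamer [1] obtain quality $1+\epsilon$ for quasi-bipartite networks and raise the question for general ones. To our knowledge, no explicit size bound in terms of $C$ and $\epsilon$ was known for general networks. Some dependence on the capacities is unavoidable for contractions. Chen and Tan [2] show that, for small $\epsilon$ and unrestricted capacities, six terminals can already force a contraction of quality $1+\epsilon$ to be arbitrarily large. See [3] for further lower bounds. We do not settle whether size polynomial in $C$ is possible, and we do not treat directed networks.

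The outline of the algorithm comes from work on cuts. Kratsch and Wahlström [6] use matroid representations to find parts of a network that no minimum cut needs. Wahlström [15] combines this with recursion on sets of small boundary to preserve all multicuts in quasi-polynomial size. An optimal length function, unlike a cut, can be spread over arbitrarily many edges. Our main new step, Theorem 3.3, overcomes this. The places that cannot be handed to the recursion lie nearly on a line, and lengths along a line can be rounded at little loss.

## 2 Definitions and Preliminaries

A *network* is a connected undirected graph $G=(V,E)$ with a nonempty set of *terminals*. The other nodes are *inner nodes*, and an *inner edge* joins two inner nodes. Until Theorem 5.2 all capacities are 1 and parallel edges are allowed. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$. An edge is *inside* $S$ if both its ends are in $S$.

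A *demand* $d$ assigns a nonnegative number to each pair of distinct terminals. A *flow* for $d$ assigns nonnegative values to paths so that the paths between $i$ and $j$ have total value $d(i,j)$. The *load* of an edge is the total value of the paths through it. We may also use walks, since shortening them to paths increases no load.

As in [14], the *cost* of a flow is its largest load. Let $\mathrm{cost}_G(d)$ be the minimum cost of a flow for $d$. The concurrent flow value is its reciprocal. The demand is *feasible* if $\mathrm{cost}_G(d)\le1$.

For a length function $l\ge0$ on the edges, write $l^*=\sum_e l(e)$, and let $\mathrm{dist}_l$ be the shortest path distance. The following is linear programming duality (see [13, 14]).

**Theorem 2.1** Let $d\neq0$ and $\lambda=\mathrm{cost}_G(d)$. Every length function satisfies
$$\sum_{\{i,j\}} d(i,j)\,\mathrm{dist}_l(i,j)\le\lambda\, l^*,$$
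and some $l\ne0$ attains equality. For such an $l$, every flow of cost $\lambda$ uses only shortest paths and puts load $\lambda$ on every edge of positive length.

For $Z\subseteq E$, let $G_Z$ be obtained by contracting all edges outside $Z$ and deleting loops. A demand is feasible in $G_Z$ exactly when it has a flow in $G$ with load at most 1 on the edges of $Z$. We say that $Z$ has *quality* $\gamma\ge 1$ if it contains all edges at the terminals, and every demand feasible in $G_Z$ has cost at most $\gamma$ in $G$. By scaling, this gives
$$\mathrm{cost}_{G_Z}(d)\le \mathrm{cost}_G(d)\le\gamma\,\mathrm{cost}_{G_Z}(d)\qquad\text{for all } d. \tag{1}$$

A network is *pendant* if it has an inner node and all its terminals have degree one. A nonempty connected set $S$ of inner nodes in any network defines a pendant network $G\langle S\rangle$. It consists of the graph induced by $S$ and the edges of $\partial S$, each ending at a new terminal of its own.

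**Lemma 2.2** Let $Z_0$ have quality $\gamma_0$ in $G$. Let $S_1,\dots,S_p$ be disjoint connected sets of inner nodes, and let $Z_i$ have quality $\gamma$ in $G\langle S_i\rangle$. Form $Z$ from $Z_0$ by removing the edges inside the sets $S_i$ and then adding $Z_1,\dots,Z_p$. Then $Z$ has quality $\gamma\gamma_0$ in $G$.

**Proof:** Take a flow for $d$ with load at most 1 on $Z$. Its passages through $S_i$ form a flow in $G\langle S_i\rangle$ with load at most 1 on $Z_i$. They can therefore be rerouted, between the same pairs of boundary edges, with load at most $\gamma$. This changes loads only inside $S_i$. After we do so for every $i$, all edges of $Z_0$ have load at most $\gamma$. Hence $d/\gamma$ is feasible in $G_{Z_0}$. □

The next lemma is a standard uncrossing argument.

**Lemma 2.3** Any $p$ node sets, each with at most $b$ boundary edges, can be replaced in polynomial time by at most $p$ disjoint sets with the same union, each with at most $b$ boundary edges.

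**Proof:** We have $|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le|\partial S|+|\partial S'|$. So if two sets intersect, the intersection can be removed from one of them without enlarging its boundary. Each such step decreases the sum of the sizes of the sets. □

Now let $G$ be pendant with $k$ terminals. An *enclosure* of a set $W$ of inner nodes is a set $U\supseteq W$ of inner nodes. Let $\kappa(W)$ be the least value of $|\partial U|$ over all enclosures, and call an enclosure *minimum* if it attains this value. A minimum enclosure is found by one minimum cut computation. Taking all inner nodes shows that $\kappa(W)\le k$.

We say that $W$ *spans* an inner edge if the edge is inside some minimum enclosure of $W$. A set spans every edge inside it. The empty set spans no edge, because $G$ is connected.

We use the following result of Perfect [11] and Marx [10], also stated in [6].

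**Theorem 2.4** Consider a directed graph with $k$ source nodes. In randomized polynomial time, with exponentially small failure probability, one can assign to its nodes vectors in $\mathbb F^k$, for a suitable field $\mathbb F$, with the following property. A set of nodes has linearly independent vectors if and only if it is the set of ends of node-disjoint paths starting at sources.

**Corollary 2.5** For a pendant network with $k$ terminals one can compute, in the same sense, a vector $g(e)\in\mathbb F^k$ for each inner edge $e$ so that the following holds. For every set $W$ of inner nodes there is a subspace $L(W)$ such that $g(e)\in L(W)$ if and only if $W$ spans $e$.

**Proof:** Form a directed graph with a node for every edge of $G$, and join two such nodes in both directions if the edges share an end. The sources are the $k$ edges at the terminals. For each inner node $v$, add $k$ sinks, each entered from all edges at $v$. For each inner edge $e=uv$, add one sink $\hat e$, entered from all edges at $u$ or $v$. Node-disjoint paths from sources to sinks correspond to edge-disjoint paths in $G$ from the terminals to the respective nodes.

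Let $g(e)$ be the vector of $\hat e$, and let $L(W)$ be the span of the vectors of the sinks belonging to nodes of $W$. By the max-flow min-cut theorem, $\dim L(W)=\kappa(W)$. By the same theorem, the dimension after adding $g(e)$ is the minimum, over enclosures $U$ of $W$, of $|\partial U|$ if $e$ is inside $U$ and $|\partial U|+1$ otherwise. This equals $\kappa(W)$ exactly when $W$ spans $e$. □

## 3 Relaxed certificates of infeasibility

In this section and the next, $G$ is a pendant network with $k\ge2$ terminals, and $0<\delta\le1$ is an error parameter. Put
$$R=\delta/24,\qquad q=\lceil 5/R^2\rceil .$$
A set $S$ of inner nodes of $G$ is *narrow* if $|\partial S|\le 7k/8$. The algorithm will treat narrow sets recursively.

Let $G'$ be obtained from $G$ by contracting some inner edges. A *certificate* for a demand $d$ in $G'$ is a list of disjoint, possibly empty, sets $W_1,\dots,W_q$ of inner nodes of $G'$ with the following properties.

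- **(C1)** If each $W_a$ is shrunk to a single node, $d$ is infeasible in the resulting network.
- **(C2)** The inner nodes of $G$ whose images lie in no $W_a$ are covered by at most $16k/R$ connected narrow sets of $G$.
- **(C3)** $|\partial W_a|\le k$ for every $a$.

The sets $W_a$ need not be connected. Note that their number depends only on $\delta$. We shall prove that every demand of cost more than $1+\delta$ has a certificate.

We first show how a certificate can be modified. The argument is the isolating cut argument of Dahlhaus et al. [5], in the form for general metrics used by Reidl and Wahlström [12].

**Lemma 3.1** Suppose $W_1,\dots,W_q$ satisfy (C1) and (C2) in $G'$.

(a) Let $U$ be a minimum enclosure in $G'$ of a nonempty $W_a$. Replacing $W_a$ by $U$, and every other $W_b$ by $W_b\setminus U$, preserves (C1) and (C2).

(b) The demand has a certificate in $G'$.

**Proof:** (a) The union of the sets does not decrease, so (C2) is preserved.

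By (C1) and Theorem 2.1, the shrunk network has a length function $l$ with $\sum d(i,j)\,\mathrm{dist}_l(i,j)>l^*$. For nodes $u,v$ of $G'$, let $\mu(u,v)$ be the distance between their images in that network. Fix $w\in W_a$. Let $\phi$ map $U$ to $w$ and fix all other nodes, and put $l'(uv)=\mu(\phi(u),\phi(v))$.

The function $\mu(\phi(\cdot),\phi(\cdot))$ satisfies the triangle inequality, vanishes within each new set, and agrees with $\mu$ on the terminals. Hence, after the new sets are shrunk, the terminal distances under $l'$ are at least the old ones. It remains to show that $(l')^*\le l^*$.

Edges with no end in $U$ have not become longer, and edges inside $U$ have length zero. There are $|\partial U|$ edge-disjoint paths from $W_a$ to the terminals, and each uses exactly one edge of $\partial U$. Cut each path off after that edge. If the edge is $uv$ with $u\in U$, then $l'(uv)=\mu(w,v)$ is at most the old length of its path. These paths use only edges with an end in $U$. Thus $(l')^*\le l^*$, and (C1) follows from Theorem 2.1.

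(b) Divide the nodes of $G'$ into the classes $W_1,\dots,W_q$ and one class containing all remaining nodes. Count the edges between different classes. The operation in (a) decreases this count by at least $|\partial W_a|-|\partial U|$, which is positive if $|\partial W_a|>k$. So finitely many such operations establish (C3). □

Fix a demand $d$ of cost $\lambda>0$. Let $f$ be a flow of cost 1 for $d/\lambda$. Take an optimal length function $l$, scaled so that $l^*=k$, and write $\mathrm{dist}$ for $\mathrm{dist}_l$. By Theorem 2.1, and since every flow path uses two edges at terminals,
$$\sum_P f(P)\,l(P)=k,\qquad \sum_P f(P)\le k/2. \tag{2}$$

For an inner node $v$, let $S(v,\rho)$ be the set of inner nodes within distance $\rho$ of $v$. This set is connected, because the terminals have degree one. Call $v$ *light* if $S(v,\rho)$ is narrow for some $\rho\in[R/8,R]$, and *heavy* otherwise. The next lemma says that the heavy nodes lie nearly on a short line segment. The averaging over radii in its proof is familiar from region growing [8].

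**Lemma 3.2** If there are heavy nodes, then there is a node $a$ such that $t(x)=\mathrm{dist}(a,x)$ satisfies
$$t(x)\le 4+2R\qquad\text{and}\qquad \mathrm{dist}(x,y)\le|t(x)-t(y)|+14R$$
for all heavy nodes $x$ and $y$.

**Proof:** We define a weighted family of shortest paths. Each flow path $P$ has weight $2f(P)$. For each terminal we add the one-node path consisting of its neighbor, with weight 1 minus the load of the terminal's edge. The total weight is exactly $k$.

We first show that for a heavy node $v$, the paths meeting $S(v,R)$ have weight more than $3k/4$. Write $h(u)=\mathrm{dist}(v,u)$. Let $P$ be a flow path meeting $S(v,R)$, and let $x$ and $y$ be its first and last nodes in this set. Consider radii $\rho\in[0,R]$.

- The edge before $x$ belongs to $\partial S(v,\rho)$ only if $\rho\ge h(x)$, and the edge after $y$ only if $\rho\ge h(y)$.
- An edge $uu'$ between $x$ and $y$ belongs to $\partial S(v,\rho)$ only if $\rho$ lies between $h(u)$ and $h(u')$. This interval has length at most $l(uu')$.
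- No other edge of $P$ belongs to $\partial S(v,\rho)$.

Since $P$ is a shortest path, it follows that
$$\int_0^R|P\cap\partial S(v,\rho)|\,d\rho\le (R-h(x))+(R-h(y))+\mathrm{dist}(x,y)\le 2R. \tag{3}$$

An inner edge in $\partial S(v,\rho)$ has positive length, and hence load 1. Therefore $|\partial S(v,\rho)|$ equals $\sum_P f(P)\,|P\cap\partial S(v,\rho)|$ plus the weight of the one-node paths in $S(v,\rho)$. By (3), the integral of $|\partial S(v,\rho)|$ over $[0,R]$ is at most $R$ times the weight of the paths meeting $S(v,R)$. As $v$ is heavy, this integral is at least $(7R/8)(7k/8)>3kR/4$. This proves the claim.

Let $a$ and $b$ be heavy nodes at the largest distance, say $D$. The paths passing within $R$ of both have weight more than $k/2$, and each has length at least $D-2R$. By (2), the sum of weight times length over the whole family is $2k$. Thus $D\le4+2R$, which gives the first inequality.

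Now let $x$ and $y$ be any heavy nodes. By the claim, some path of the family passes within $R$ of all four nodes $a,b,x,y$. Choose a node of this path within $R$ of each, and let $\alpha,\beta,\xi,\eta$ be their positions along the path, oriented so that $\alpha\le\beta$. The distance between any two of $a,b,x,y$ is within $2R$ of the distance between the corresponding positions. Hence
$$\xi\ge\beta-(D+2R)\ge\alpha+(D-2R)-(D+2R)=\alpha-4R.$$
It follows that $\xi-\alpha\le|\xi-\alpha|\le\xi-\alpha+8R$, and so
$$-2R\le t(x)-(\xi-\alpha)\le 10R.$$
The same holds for $y$ and $\eta$. Therefore $|t(x)-t(y)|\ge|\xi-\eta|-12R\ge\mathrm{dist}(x,y)-14R$. □

**Theorem 3.3** Every demand $d$ with $\mathrm{cost}_G(d)>1+\delta$ has a certificate in $G$.

**Proof:** We keep the notation above. By Lemma 3.1 it suffices to establish (C1) and (C2).

Choose a maximal set of light nodes at pairwise distances more than $R/8$. Each chosen node $v$ has a narrow set $S(v,\rho)$ with $\rho\ge R/8$, and these sets cover all light nodes. If at least two nodes were chosen, view edges as intervals and walk a distance $R/16$ from each chosen node along a shortest path to another one. The resulting segments are disjoint and $l^*=k$, so at most $16k/R$ nodes were chosen. Thus (C2) holds whenever the sets $W_1,\dots,W_q$ cover the heavy nodes. If there are no heavy nodes, we take all these sets to be empty and are done.

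Otherwise let $t$ be as in Lemma 3.2. For $\rho\in[0,R]$, consider the inner nodes within distance $\rho$ of some heavy node. An inner edge $e$ lies on the boundary of this set only for an interval of radii of length at most $l(e)$. So some radius gives a set $A$ with at most $k/R$ inner boundary edges, and hence
$$|\partial A|\le k/R+k\le 2k/R.$$
Lemma 3.2 implies that for $x,y\in A$,
$$0\le t(x)\le4+3R,\qquad \mathrm{dist}(x,y)\le|t(x)-t(y)|+18R. \tag{4}$$

Choose $\theta$ uniformly in $[0,R^2)$. For $v\in A$, let $\psi(v)$ be $t(v)$ rounded down to the grid $\theta+R^2\mathbb Z$. For $v\notin A$, let $\psi(v)=t(v)$. By (4), $\psi$ takes at most $q$ values on $A$. Let $W_1,\dots,W_q$ be its level sets in $A$, and define
$$l'(uv)=\begin{cases}|\psi(u)-\psi(v)|&\text{if } uv \text{ is inside }A,\\ l(uv)+R^2&\text{if } uv\in\partial A,\\ l(uv)&\text{otherwise.}\end{cases}$$
For an edge inside $A$, the expected value of $l'(uv)$ is $|t(u)-t(v)|\le l(uv)$. We can therefore fix $\theta$ so that
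$$(l')^*\le k+R^2|\partial A|\le(1+2R)k. \tag{5}$$

Shrink each level set to a node. The function $\psi$ remains well defined, and $|\psi(u)-\psi(v)|\le l'(uv)$ for every edge $uv$. Consider a path between terminals $i$ and $j$ in the shrunk network. If it avoids the shrunk nodes, its length is at least $\mathrm{dist}(i,j)$.

Otherwise, let $x$ be the end in $A$ of the first edge by which the path enters $A$, and let $y$ be the end in $A$ of the last edge by which it leaves. The part of the path between them has length at least $|\psi(x)-\psi(y)|$, however often it leaves $A$. By (4), the length of the whole path is at least
$$\mathrm{dist}(i,x)+|t(x)-t(y)|-R^2+\mathrm{dist}(y,j)\ \ge\ \mathrm{dist}(i,j)-19R.$$

By (2), the sum of demand times distance for $d/\lambda$ in the shrunk network is thus at least $(1-10R)k$. Theorem 2.1 and (5) show that the cost of $d$ there is at least
$$\lambda\,\frac{1-10R}{1+2R}>\frac{(1+24R)(1-10R)}{1+2R}\ge\frac{1+4R}{1+2R}>1,$$
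where we used $R\le1/24$. This proves (C1). □

## 4 The algorithm

The algorithm contracts one edge at a time, and maintains that every demand of cost more than $1+\delta$ in $G$ still has a certificate. It never computes a certificate. Instead it groups the edges into bundles, so that any certificate depends on only a few bundles.

Call a set of inner nodes of $G$ *weak* if it is contained in a narrow set, that is, if its value of $\kappa$ is at most $7k/8$. Start with all weak one-node sets. As long as two of the current sets are joined by an edge and have a weak union, merge them. The final sets are called *cells*. They are disjoint, connected and weak.

**Lemma 4.1** A connected narrow set $S$ meets at most $k^2$ cells.

**Proof:** Put $b=\lfloor 7k/8\rfloor\le k-1$. We first show that a cell $K$ is adjacent to at most $b$ other cells. Let $U\supseteq K$ be narrow. An adjacent cell $K'$ is not contained in $U$, for otherwise the two would have been merged. Since $K\cup K'$ is connected, some edge of $\partial U$ has its outer end in $K'$. Different cells give different edges.

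Every node of $S$ belongs to a cell. A cell that meets $S$ without being contained in it has an edge of $\partial S$ inside it, so there are at most $b$ such cells.

Suppose $S$ meets more than one cell. Since $S$ is connected, a cell contained in $S$ is adjacent to another cell that meets $S$. That cell is not contained in $S$, since otherwise the two would have been merged. So at most $b^2$ cells are contained in $S$, and $b+b^2\le k^2$. □

We partition the inner edges of $G$ into *bundles*. Each cell has a bundle, and an inner edge with an end in some cell is put into the bundle of one such cell. Every other inner edge forms a bundle by itself. Cells and bundles are computed once, in $G$, and edges keep their bundles under contraction.

Given a certificate in $G'$, call an inner edge of $G'$ *exposed* if it is not inside any $W_a$. Put
$$s=qk+\lceil16k^3/R\rceil.$$

**Lemma 4.2** The exposed edges of a certificate belong to at most $s$ bundles.

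**Proof:** By (C3), at most $qk$ exposed edges have an end in some $W_a$. For any other exposed edge, both of its ends in $G$ are covered by the narrow sets in (C2). Its bundle therefore belongs to a cell that meets one of these sets. By Lemma 4.1 there are at most $16k^3/R$ such cells. □

Starting with $G'=G$, we repeat the iteration in Figure 1 until it stops. The use of tensor products follows the representative sets method of Lovász [9] and Marx [10], as applied in [6, 15].

> Compute the vectors $g(e)$ of Corollary 2.5 for the current network $G'$.
>
> For every inner edge $e$ of $G'$, form the $q$-fold tensor power $g(e)^{\otimes q}\in\mathbb F^{k^q}$.
>
> Declare all bundles unmarked.
>
> **for** $j=1,\dots,s+1$ **do begin**
>
> &emsp;Among the inner edges of $G'$ in unmarked bundles, choose a set $B_j$ whose tensors form a basis for the span of the tensors of all these edges.
>
> &emsp;Mark every bundle that contains an edge of $B_j$.
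>
> **end**
>
> **if** some inner edge $e$ of $G'$ is in an unmarked bundle
>
> **then** contract $e$ and delete the resulting loops;
>
> **else** stop.

Figure 1: Finding and contracting one edge.

In the following statements we assume that all applications of Corollary 2.5 succeed.

**Lemma 4.3** At all times, every demand with $\mathrm{cost}_G(d)>1+\delta$ has a certificate in $G'$.

**Proof:** Initially this is Theorem 3.3. Suppose an iteration contracts $e$, and let $W_1,\dots,W_q$ be a certificate for $d$ before the contraction.

No bundle meets two of the sets $B_1,\dots,B_{s+1}$. By Lemma 4.2, some $B_j$ therefore contains no exposed edge. The bundle of $e$ was never marked, so $g(e)^{\otimes q}$ lies in the span of the tensors of $B_j$.

We claim that some $W_a$ spans $e$. If not, there are linear forms $\omega_1,\dots,\omega_q$ on $\mathbb F^k$ such that $\omega_a$ vanishes on $L(W_a)$ and $\omega_a(g(e))=1$. The linear form $\omega_1\otimes\dots\otimes\omega_q$ takes the value $\prod_a\omega_a(g(e'))$ on the tensor of an edge $e'$. This value is 1 for $e'=e$. It is 0 for every $e'\in B_j$, since such an edge is inside some $W_a$. This contradiction proves the claim.

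Let $W_a$ span $e$. Apply Lemma 3.1(a) with a minimum enclosure of $W_a$ that contains both ends of $e$. Now $e$ is inside one of the sets, so contracting it affects neither (C1) nor (C2). Lemma 3.1(b) gives a certificate in the contracted network. □

**Remark:** Different demands have different certificates, and each is modified in its own way in this proof. None of the modifications introduces any error. The factor $1+\delta$ is lost once, in Theorem 3.3, regardless of how many edges are contracted.

Put $M=(s+1)k^{q+1}$. The next lemma summarizes the outcome of the iterations and the time they take.

**Lemma 4.4** In time polynomial in $|E|$ and $k^q$ one can find a set $Z_0$ of quality $1+\delta$ in $G$, and at most $M$ disjoint connected narrow sets $S_i$, such that at most $2M$ edges of $Z_0$ have no end in any $S_i$.

**Proof:** Let $Z_0$ be the edge set of the final network $G'$, so that $G'=G_{Z_0}$. A demand that is feasible in $G'$ stays feasible when sets are shrunk, and hence has no certificate. By Lemma 4.3 its cost in $G$ is at most $1+\delta$.

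In the last iteration every inner edge of $G'$ is in a marked bundle, and at most $(s+1)k^q$ bundles are marked. For each cell whose bundle is marked, take a narrow set containing it. Make these sets disjoint by Lemma 2.3, and split them into connected components. Each component is narrow. Each set has at most $k$ components, because every component has a boundary edge. This gives at most $M$ sets $S_i$.

An edge of $Z_0$ with no end in any $S_i$ is either at a terminal or forms a marked bundle by itself. There are at most $k+(s+1)k^q\le2M$ such edges.

The cells and the narrow sets require polynomially many minimum cut computations. There are at most $|E|$ iterations. Each uses Corollary 2.5 once and performs $s+1=O(qk^3)$ Gaussian eliminations in dimension $k^q$. □

The complete algorithm is recursive. If the network has one terminal, it returns the edge at that terminal. Otherwise it applies Lemma 4.4, calls itself with the same $\delta$ on every $G\langle S_i\rangle$, and combines the results as in Lemma 2.2.

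## 5 The number of edges

Every recursive call reduces the number of terminals to at most $7/8$ of its previous value. This bounds both the accumulated error and the size of the result.

**Lemma 5.1** Let $G$ be pendant with at most $k$ terminals, where $k\ge2$, and let $h=\lceil\log_{8/7}k\rceil$. The algorithm returns a set of quality $(1+\delta)^h$ with at most $(3M)^h$ edges. Its running time is polynomial in $|E|$ and $k^q$.

**Proof:** The recursion has depth at most $h$, and the value of $M$ does not increase when the number of terminals decreases. We show by induction that a call of depth at most $j$ returns a set of quality $(1+\delta)^j$ with at most $(3M)^j$ edges.

A call of depth 0 has one terminal. There are no demands, and it returns one edge of quality 1. For a call of greater depth, the quality follows from Lemmas 4.4 and 2.2. A returned edge with an end in $S_i$ belongs to the set $Z_i$ returned for $G\langle S_i\rangle$, since $Z_i$ contains $\partial S_i$. Hence at most $2M+M(3M)^{j-1}\le(3M)^j$ edges are returned.

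The networks on one level of the recursion have disjoint nonempty sets of inner nodes. So there are at most $(h+1)|V|$ calls, and Lemma 4.4 bounds the time for each. □

We now allow integer capacities and terminals of any degree. Loads are measured relative to capacity, so an edge of capacity $c$ is equivalent to $c$ parallel unit edges. Let $C$ be the sum, over the terminals, of the capacities of their incident edges.

**Theorem 5.2** Let $G$ be a connected undirected network with positive integer capacities and total terminal capacity $C\ge2$, and let $0<\epsilon\le1$. By contracting inner edges of $G$ one can obtain a network $H$ with
$$2^{O(\epsilon^{-2}\log^4C)}$$
edges such that every demand $d$ between the terminals satisfies
$$\mathrm{cost}_H(d)\le\mathrm{cost}_G(d)\le(1+\epsilon)\,\mathrm{cost}_H(d).$$
Such a network can be found in randomized polynomial time, with exponentially small failure probability.

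**Proof:** Put $h=\lceil\log_{8/7}C\rceil$ and $\delta=\epsilon/(2h)$. Then $(1+\delta)^h\le e^{\epsilon/2}\le1+\epsilon$, and $q=O(\epsilon^{-2}\log^2C)$.

Let $m$ be the number of edges of $G$. If $m\le C^q$, we return $G$ itself. Otherwise $C^q<m$, and time polynomial in $C^q$ is polynomial in the size of the input.

A flow that respects the capacities at the terminals has total value at most $C/2$. So inner edges of capacity more than $C$ can be contracted without changing any cost. Replace the remaining edges by at most $mC$ unit edges.

The inner nodes induce at most $C$ connected components $S_i$, each with $|\partial S_i|\le C$. Apply Lemma 5.1 with $k=C$ to each $G\langle S_i\rangle$, and combine the results by Lemma 2.2, taking for $Z_0$ the set of all edges. We obtain a set $Z$ of quality $1+\epsilon$ with at most $C+C(3M)^h$ edges. Since $\log M=O(q\log C)$,
$$\log|Z|=O(hq\log C)=O(\epsilon^{-2}\log^4C).$$
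By (1), the network $H=G_Z$ has the required properties.

Randomness is used only in polynomially many applications of Theorem 2.4, and the failure probability of each can be made exponentially small in the input size. □

In particular, Theorem 2.1 applied to $H$ gives, for every demand, a length function on $G$ that vanishes outside the edges of $H$ and certifies the optimum within a factor of $1+\epsilon$.

Finally, consider the normalization of [14], with uniform capacities, total demand 1 and additive error. Here the size can be bounded in terms of the number of terminals and $\epsilon$ alone.

**Corollary 5.3** Let $G$ be a connected undirected network with unit capacities and $\tau\ge2$ terminals of arbitrary degrees, and let $0<\epsilon\le1$. In randomized polynomial time one can find a contraction $H$ of $G$, in which terminals may be merged, with $2^{O(\epsilon^{-2}\log^4(\tau/\epsilon))}$ edges, such that
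$$\mathrm{cost}_H(d)\le\mathrm{cost}_G(d)\le\mathrm{cost}_H(d)+\epsilon$$
for every demand of total value at most 1.

**Proof:** Attach to each terminal a new terminal by an edge of capacity $\lceil4/\epsilon\rceil$, and regard the old terminals as inner nodes. Apply Theorem 5.2 with error $\epsilon/2$, and delete the new terminals from the result to obtain $H$.

For a demand of total value at most 1, the new edges have relative load at most $\epsilon/4$. Hence
$$\mathrm{cost}_G(d)\le(1+\epsilon/2)\max\{\mathrm{cost}_H(d),\,\epsilon/4\}.$$
Since $\mathrm{cost}_H(d)\le1$, the right-hand side is at most $\mathrm{cost}_H(d)+\epsilon$. The other inequality holds for every contraction. □
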